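# Approximating the VCG Revenue of an Entire Social Network

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller has $K$ identical items and can reach buyers beyond her neighbours only through their invitations. We ask how much she can earn, without a prior, compared with a VCG auction among *all* buyers in the network. Each buyer wants at most $q\le K$ items and has non-increasing marginal values. The seller knows $q$ and a bound $n\ge K$ on the number of buyers.

We give two randomized mechanisms in which bidding truthfully and inviting every neighbour is a dominant strategy for every outcome of the coins. On every network and for all values, the first earns in expectation an $\Omega(1/\log n)$ fraction of the whole-network VCG revenue. This is optimal up to a constant factor when $q=K$. The second earns a $1-o(1)$ fraction when $K/q=\omega(\log^4 n)$. Polylogarithmic supply is also necessary: when $K/q=o(\log^2 n)$, no truthful mechanism guarantees a constant fraction.

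## 1 Introduction

A seller advertises in order to reach people she does not know. A natural measure of her success is therefore the revenue she would obtain if she knew all of them. In a diffusion auction the buyers do the advertising, by inviting their neighbours in a social network. Li et al. [10] introduced such auctions for one item, and Zhao et al. [19] proposed a multi-unit version, GIDM. Both compare their revenue with that of VCG [2, 5, 16] *among the seller's neighbours*.

That benchmark can be met without advertising at all. It is zero for a seller with a single neighbour, however large the market behind that neighbour is. In this paper the benchmark is the VCG revenue of the whole network, profile by profile. We also allow buyers to want several items with different marginal values, a case that Zhao et al. left open.

Suppose that there are at most $n$ buyers and $K\le n$ identical items. Each buyer wants at most $q$ items and has non-increasing marginal values. The seller knows $n$ and $q$. We prove the following about the fraction of the benchmark that a truthful mechanism can guarantee in expectation.

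1. **Any supply.** A fraction $\Omega(1/\log n)$ is always achievable (Theorem 4.1). For unrestricted demands, $q=K$, the best fraction is $\Theta(1/\log n)$ (Theorem 7.1). This includes the case of one item.
2. **Large supply.** A fraction $1-O\big((q\log^4 n/K)^{1/16}\big)$ is achievable (Theorem 6.3).
3. **Small supply.** The fraction is at most $O\big((K/(q\log^2 n))^{1/5}\big)$, even on trees (Theorem 7.2).

So for unit demand, polylogarithmically many items are necessary and sufficient to recover almost all of the VCG revenue. The positive results assume nothing about depth, connectivity or the range of values. The second result is asymptotic, and its constants are far from practical.

The difficulty is that a buyer who hides her neighbours looks exactly like a buyer who has none. The leaves of the network may hold most of the demand, so they must be offered the market price. A buyer on a long chain can then hide a rich market behind her and claim the lower price of the market that remains. Our main tool is a credit rule that admits almost all of the demand in every network, but admits only a sublinear amount of such pretence along any one chain.

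Much of the earlier multi-unit work concerns truthfulness itself. Takanashi et al. [15] showed that GIDM is not incentive compatible. The mechanism of Kawasaki et al. [9] was also found to be manipulable [6], and Guo et al. [7] repaired it. Liu et al. [11] and Fang et al. [3] gave truthful mechanisms without deficit for diminishing marginal values.

For one item and known priors, Zhang et al. [18] and Huang et al. [8] approximate the optimal revenue of the whole network. The randomized mechanisms of Zhang et al. [17] approximate welfare additively for bounded values, but their single-item mechanism earns nothing on a path. To our knowledge, no published diffusion auction guarantees a positive fraction of the whole-network VCG revenue on every profile.

We borrow several ideas. Prior-free revenue benchmarks and random sampling come from Goldberg et al. [4], and a random power-of-two price is used in [1]. The distance order, and the compensation of losers through a threshold tied to the high bids, appear in [15]. Making an offer depend on the exact number of participants appears in [18]. Our analysis uses the distinction between heavy and light children [14] and the spine of a branching process [12].

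Section 2 sets up the model, and Section 3 gives the pricing framework of both mechanisms. Section 4 treats arbitrary demands. Section 5 defines the mechanism for large supply, and Section 6 analyses it. Section 7 proves the impossibility results, and Section 8 concludes.

## 2 The Model

A seller $s$ has $K$ identical items. Buyers have distinct labels in $\{1,\dots,n\}$, where $n\ge\max\{K,8\}$ is public. Buyer $i$ has a private type $(v_i,r_i)$. Here $r_i$ is her set of neighbours, and
$$v_{i,1}\ge\dots\ge v_{i,q}\ge0$$
are her marginal values. The bound $q\le K$ is public. All results hold for both directed and undirected networks.

An action of $i$ consists of non-increasing bids $v'_{i,1},\dots,v'_{i,q}\ge 0$ and a set $r'_i\subseteq r_i$ of invited neighbours. The seller invites all her neighbours. A buyer participates if a chain of invitations leads from $s$ to her, and $V$ denotes the set of participants. We call a pair $(i,l)$ with $l\le q$ a *unit*.

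A mechanism sees only the actions of the participants. It gives $\pi_i\le q$ items to each $i\in V$, at most $K$ in total, and charges her $x_i\in\mathbb R$. Her utility is $\sum_{l\le\pi_i}v_{i,l}-x_i$, and the revenue is $\sum_i x_i$.

**Definition 2.1.** A deterministic mechanism is *individually rational* (IR) if truthful bids always give non-negative utility. It is *incentive compatible* (IC) if the action $(v_i,r_i)$ maximizes the utility of $i$, whatever fixed actions the others take when invited.

A randomized mechanism is *universally truthful* if it is a distribution over IR and IC mechanisms. It is *truthful in expectation* if IR and IC hold for expected utilities.

Our mechanisms are universally truthful. Our impossibility results cover the larger class.

**Definition 2.2.** Let $R^{VCG}$ be the revenue of the ordinary VCG auction on the bids of $V$, with the network ignored. A mechanism is *$c$-competitive* if its expected revenue is at least $c\,R^{VCG}$ on every profile.

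For $S\subseteq V$, let $d_p(S)$ be the number of units of $S$ with bid at least $p$. We call this the *demand* of $S$ at $p$. Let $b(S)$ be the second largest of the first bids $v'_{j,1}$, $j\in S$, and write $b=b(V)$. Let $p^*$ be the $(K+1)$-th largest bid among all units. Missing order statistics are zero. Since $q\le K$, we have $p^*\le b$.

**Lemma 2.3.** *Let $H(t)=\min\{K,\ \min_{a\in V}d_t(V\setminus\{a\})\}$. Then*
$$R^{VCG}\le\int_0^{p^*}H(t)\,dt\le Kp^*.$$

*Proof.* Suppose VCG gives $k_i$ items to $i$. Her payment is the integral over $t>0$ of $\min\{K,d_t(V\setminus\{i\})\}$ minus the number of other buyers' winning bids that are at least $t$. For $t>p^*$ this difference is zero. For $t\le p^*$ it equals
$$\min\{K,d_t(V\setminus\{i\})\}-K+k_i. \tag{1}$$
This is at most $k_i$, and also at most $d_t(V\setminus\{i\})-K+k_i$. The first bound shows that the sum over $i$ is at most $K$. Using the second bound for $i=a$ and the first for everyone else shows that it is at most $d_t(V\setminus\{a\})$. ∎

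Let $O_i$ be the set of buyers reached by a chain that avoids $i$, and let $D_i=V\setminus O_i$. The sets $D_i$ are the subtrees of the dominator tree rooted at $s$, which we call the *critical tree*. The *critical path* of $i$ is the path $s,u_1,\dots,u_m=i$ in this tree. It satisfies $O_{u_t}\cup\{u_t\}\subseteq O_{u_{t+1}}$.

For a neighbour $j$ of $i$, let $V_i^j$ be the set of participants other than $i$ when $i$ invites only $j$. Then $O_i\subseteq V_i^j$, and $V\setminus\{i\}$ is the union of $O_i$ and the sets $V_i^j$ with $j\in r'_i$. Finally, the *distance order* sorts the buyers by the length of their shortest chain, with ties broken by label.

**Lemma 2.4.**

*(a) The action of $i$ does not affect her critical path, the sets $O_{u_t}$ along it, the sets $V_i^j$, or the list of her predecessors in the distance order.*

*(b) If $u\in D_i\setminus\{i\}$ and $j\in r'_i$, then $D_u\subseteq V_i^j$ or $V_i^j\subseteq O_u$.*

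*Proof.* (a) A simple chain ending at $i$ uses none of her invitations. A chain avoiding $u_t$ cannot contain $i$. A chain that uses an invitation of $i$ is longer than the shortest chain to $i$. The sets $V_i^j$ do not depend on her action by definition.

(b) Every member of $D_u$ is reached from $u$ without passing through $i$. So $u\in V_i^j$ implies $D_u\subseteq V_i^j$. If $u\notin V_i^j$, then every member of $V_i^j$ has a chain avoiding $u$. ∎

## 3 Personal Prices and Rebates

**Definition 3.1.** A *price rule* gives each participant prices $0\le P_{i,1}\le\dots\le P_{i,q}\le\infty$. These prices do not depend on her bids and do not increase when she invites more neighbours.

A low price that a buyer could secure by hiding the market cannot simply be withdrawn. We buy it back when her bid is negligible, and we finance these rebates with a separate lottery. Throughout, $\beta=n^{-5}$.

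> **The Pricing Framework**
>
> The inputs are a random price rule and a number $\delta\in[4/n,1]$. Run the sale with probability $1-\delta$, and the lottery otherwise.
>
> **Sale.** Let $\varphi_i=\beta\,b(V\setminus\{i\})$. Unit $(i,l)$ is sold if its bid is positive and at least $\max\{P_{i,l},\varphi_i\}$. Buyer $i$ pays $P_{i,l}$ for each sold unit and receives $(\varphi_i-P_{i,l})^+$ for each unsold unit.
>
> **Lottery.** Draw $i,m\in\{1,\dots,n\}$ and $z\in\{1,n^3\}$ uniformly and independently.
> - If $i\in V$ and $|V|>m$, give $i$ one item for free.
> - If $i\in V$ and $|V|=m$, offer her one item at $z$ times the highest bid of the other buyers. She gets it if her first bid is at least that price.
> - Otherwise do nothing.

Let $\mathrm{Sales}$ be the expected total price of the units sold in the sale, and let $\Lambda$ be the expected revenue of the lottery.

**Lemma 3.2.** *If the sale never sells more than $K$ units, the mechanism is universally truthful and its expected revenue is at least*
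$$(1-\delta)\,\mathrm{Sales}+\delta\Lambda/2.$$
*Moreover $\delta\Lambda/2\ge b/n^3$. If the highest bid is at least $n^3b$, then $\Lambda\ge nb/2$.*

*Proof.* In the sale, the sold units of $i$ form a prefix of $1,\dots,q$. Hence her utility is a sum over units. Unit $l$ contributes $v_{i,l}-P_{i,l}$ if sold and $(\varphi_i-P_{i,l})^+$ otherwise. Neither quantity depends on her bids, and truthful bidding selects the larger one. Further invitations cannot raise $P_{i,l}$ or lower $\varphi_i$. This gives IR and IC.

In the lottery, the offer does not depend on her bids. Withholding invitations either leaves $V$ unchanged or lowers $|V|$, and neither improves the offer.

With probability $1/(2n^2)$ the lottery picks a given highest bidder, $m=|V|$ and a given $z$. Taking $z=1$ gives $\Lambda\ge b/(2n^2)$, so $\delta\Lambda/2\ge b/n^3$. Taking $z=n^3$ gives the last claim. The rebates total at most $nq\beta b\le b/n^3$, so half of the lottery income covers them. ∎

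Budget balance therefore holds in expectation. A single run can have a deficit, of at most $b/n^3$.

## 4 The Sampled Price Mechanism for Arbitrary Demands

The first mechanism learns the scale of the values from earlier buyers. Its possible prices are so far apart that only one of them matters at a given scale. Let $J=2\lceil5\log_2n\rceil$.

> **Sampled Price Mechanism (SPM)**
>
> Use the pricing framework with $\delta=1/2$ and the following prices.
> 1. Make each label a *sample* independently with probability $1/2$. Samples have infinite prices.
> 2. Draw $u$ uniformly from $\{0,\dots,J-1\}$, and let $\Gamma=\{2^{u+Jj}:j\in\mathbb Z\}$.
> 3. For a non-sample $i$, let $M_i$ be the highest bid of a sample preceding her in the distance order. Let $P_i$ be the $p\in\Gamma$ with $2^{-J/2}p\le M_i<2^{J/2}p$. If no such sample has a positive bid, $P_i$ and all her prices are infinite.
> 4. Otherwise, let $z_i$ count the units of non-sample predecessors $j$ whose bid is at least $\max\{P_j,\ \beta\min\{P_i,M_i\}\}$. Set $P_{i,l}=P_i$ if $z_i+l\le K$, and $P_{i,l}=\infty$ if not.

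**Theorem 4.1.** *For all $q\le K\le n$, SPM is universally truthful and $1/(32J)$-competitive.*

*Proof.* By Lemma 2.4(a), a buyer's prices do not depend on her action, so they form a price rule.

Let $i$ be the last buyer in the distance order who is sold a unit. She bids at least $P_i$, and some sample bids $M_i$. Thus every other non-sample $j$ has $\varphi_j\ge\beta\min\{P_i,M_i\}$. All units sold to other buyers are therefore counted in $z_i$, and at most $K$ units are sold. Lemma 3.2 applies.

If the highest bid is at least $n^3b$, the expected revenue is at least $nb/8\ge R^{VCG}/8$. Assume otherwise, and fix a power of two $p\in[b/n^2,b]$. Let $a$ be the first buyer with a bid of at least $p$, and let $a'$ be the first with a bid of at least $\beta p$. With probability at least $1/(4J)$, we have $p\in\Gamma$ and both $a$ and $a'$ are samples. Condition on this event.

Every non-sample $j$ with a bid of at least $\beta p$ comes after $a'$. Hence $n^{-5}p\le M_j<n^5p$, and $P_j=p$. Every non-sample $i$ with a bid of at least $p$ comes after $a$, so $M_i\ge p$. For such an $i$, the number $z_i$ is exactly the demand at $p$ of her non-sample predecessors. Also $\varphi_i\le\beta b\le p$. So $\min\{K,d_p(S)\}$ units are sold at price $p$, where $S$ is the set of non-samples.

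The set $S$ and its complement in $V\setminus\{a,a'\}$ have the same distribution. If $a'\ne a$, then $a'$ has no demand at $p$. Subadditivity of $\min\{K,\cdot\}$ now shows that the expected number of these units is at least $H(p)/2$. Summing over $p$ gives
$$\mathrm{Sales}\ge\frac1{8J}\sum_{p\in[b/n^2,\,b]}pH(p).$$

The function $H$ is non-increasing, is at least $1$ on $(0,b]$, and vanishes above $b$. So the sum of $pH(p)$ over all powers of two is at least $\int_0^\infty H\ge b$. The terms with $p<b/n^2$ contribute at most $2Kb/n^2\le b/2$. Hence
$$\mathrm{Sales}\ge\frac1{16J}\int_0^\infty H\ge \frac{R^{VCG}}{16J},$$
and Lemma 3.2 completes the proof. ∎

## 5 The Invitation Credit Mechanism for Many Items

To approach the full benchmark, we must sell nearly $K$ items at nearly $p^*$. Set
$$\varepsilon=10\,(q/K)^{1/16}(\ln n)^{1/4},$$
and assume $\varepsilon<1/13$. Define
$$h=\lceil\varepsilon K\rceil,\qquad k=K-3h,\qquad Q=672\,q^{1/4}K^{3/4}/\varepsilon.$$
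These choices imply $\varepsilon\ge4/n$, $k\ge(1-4\varepsilon)K$, $q\le h$ and $q\le\varepsilon^2k$.

A *grid price* is an integer power of $1+\varepsilon$. Positive bids are rounded down to grid prices for the purpose of ranking. Each label $i$ has an independent uniform *key* $\xi_i\in(0,1)$, and we may assume that the keys are distinct.

Units with positive bids are ranked by decreasing rounded bid, then by increasing key, then by increasing index $l$. For $i\notin S$, let $A_i(p,S)$ be the number of units of $S$ that would outrank a unit of $i$ with rounded bid $p$. If $(i,l)$ has rounded bid $p$, its rank is $A_i(p,V\setminus\{i\})+l$.

**Definition 5.1.** Fix a grid price $p$ and a critical path $s,u_1,\dots,u_m$. Put $o_0=0$ and $o_t=d_p(O_{u_t})$. For integers $a\ge1$ and $\Delta\ge0$, let
$$g(a,\Delta)=\begin{cases}\frac43(1+\Delta/a)^{1/4}&\text{if }a\le\Delta,\\1&\text{otherwise.}\end{cases}$$
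Define $f_t$ on the integers $x>o_t$ by
$$f_0(x)=\frac1\varepsilon\Big(\frac qx\Big)^{1/4}\min\Big\{1,\frac Kx\Big\},\qquad f_t(x)=f_{t-1}(x)\,g(x-o_t,\ o_t-o_{t-1}).$$
The *credit* of $u_t$ for her $l$-th unit, when the others' demand is $e$, is
$$c_t(l,e)=f_t(o_t+l)+\frac1q\sum_{x=o_t+1}^{e}f_t(x).$$
For $1\le t<m$, the *load* of $u_t$ is
$$\lambda_t=\big|\{l: 1\le l\le d_p(\{u_t\}),\ \xi_{u_t}\le c_t(l,o_{t+1})\}\big|.$$

Each $f_t$ is non-increasing. So the credit is non-increasing in $l$ and non-decreasing in $e$.

> **Invitation Credit Mechanism (ICM)**
>
> Let $s,u_1,\dots,u_m=i$ be the critical path of $i$. Unit $(i,l)$ is *offered* at a grid price $p$ if all of the following hold.
> - **(C1)** $p\ge\beta\,b(O_i)$.
> - **(C2)** $A_i(p,O_i)+l\le k$.
> - **(C3)** $\xi_i\le c_m(l,d_p(U))$. Here $U$ is the union of $O_i$ and all sets $V_i^j$ with $j\in r'_i$ and $A_i(p,V_i^j)+l\le k$.
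> - **(C4)** $\sum_{t<m}\lambda_t\le Q$.
>
> Let $P_{i,l}$ be the infimum of the prices at which $(i,l)$ is offered. Use the pricing framework with $\delta=\varepsilon$.

One can view $f_0$ as a budget spread over the possible sizes of the total demand. When the path passes a side branch, the sizes from $o_{t-1}+1$ to $o_t$ are ruled out for the buyers further down. The factor $g$ moves part of their budget to the sizes just above $o_t$.

For an example, take $q=1$ and $W\le k$ buyers who all bid $p$. First let the seller know one buyer, with the others attached to that buyer as leaves. A leaf has $o_1=0$ and $o_2=W-1$, so her credit is $4/(3\varepsilon)>1$.

Now let the buyers form a chain. If the $t$-th buyer invites nobody, her credit is below $2t^{-1/4}/\varepsilon$. These credits sum to only $O(W^{3/4}/\varepsilon)$. If she invites her successor, she gains at least $(W-t)W^{-1/4}/\varepsilon$. This exceeds $1$ unless she is near the end of the chain.

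## 6 Properties of ICM

We first show that ICM respects the supply and is truthful, and then bound its revenue.

**Theorem 6.1.** *ICM never allocates more than $K$ items and is universally truthful.*

Every sold unit is offered at some grid price not exceeding its bid. Call a sold unit $(i,l)$ *irregular* if one such price $p$ satisfies
$$A_i(p,V\setminus\{i\})+l>K-h.$$
We fix one such $p$ as its *witness*. The other sold units are *regular*.

**Lemma 6.2.** *For every choice of keys, at most $\varepsilon K$ units are irregular.*

*Proof.* Suppose that an irregular unit exists. Then more than $K-2h$ units have positive bids. Let $T$ consist of the $K-2h$ best-ranked units, and let $\bar p$ be the lowest rounded bid in $T$. Let $\tau(S)$ count the units of $T$ owned by buyers in $S$.

Let $(i,l)$ be irregular with witness $p$. The units counted by $A_i(p,V\setminus\{i\})$ form an initial segment of the ranking of the other buyers' units, of length more than $K-2h$. Hence
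$$p\le\bar p,\qquad A_i(p,S)\ge\tau(S)\quad\text{for all }S\subseteq V\setminus\{i\}. \tag{2}$$
Condition (C2) now gives $\tau(O_i)<k$, that is, $\tau(D_i)>h$.

Among buyers with $\tau(D_i)>h$, those with no such descendant have disjoint subtrees. There are at most $K/h\le1/\varepsilon$ of them, and their critical paths contain all owners of irregular units. Fix one of these paths, $s,u_1,\dots,u_m$. Put $S_t=D_{u_t}\setminus D_{u_{t+1}}$ for $t<m$, and $S_m=D_{u_m}$.

Set aside the buyers $u_t$ with $\tau(S_t)>h$, who include $u_m$. The sets $S_t$ are disjoint, so there are at most $1/\varepsilon$ of these buyers. Also set aside the first two buyers on the path who are sold a unit. Together the buyers set aside own at most $q/\varepsilon+2q$ units.

The units in $T$ have at least three owners. So every buyer $j$ who is sold a unit has a bid of at least $\varphi_j\ge\beta\bar p$. For a remaining owner $i$ of an irregular unit, $O_i$ contains two such buyers. By (C1) and (2), her witnesses lie in $[\beta^2\bar p,\bar p]$. This interval contains at most $11\ln n/\varepsilon$ grid prices.

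Fix one of these prices $p$. Let $(i,l)$ be irregular with witness $p$, where $i=u_t$ has not been set aside. By (2), each $V_i^j$ included in $U$ has $\tau(V_i^j)<k$. It cannot contain $D_{u_{t+1}}$, because it would then contain $V\setminus S_t$, and $\tau(V\setminus S_t)\ge k$. Lemma 2.4(b) gives $U\subseteq O_{u_{t+1}}$.

Thus (C3) implies $\xi_i\le c_t(l,o_{t+1})$. The bid of the unit is at least $p$, so the unit is counted in $\lambda_t$. Apply (C4) to the last buyer on the path who owns such a unit. It shows that there are at most $Q+q$ such units.

Summing over prices and paths, the number of irregular units is at most
$$\frac1\varepsilon\Big(\frac q\varepsilon+2q+\frac{11\ln n}{\varepsilon}(Q+q)\Big)\le\frac{10^4q^{1/4}K^{3/4}\ln n}{\varepsilon^3}=\varepsilon K.\qquad∎$$

*Proof of Theorem 6.1.* By Lemma 2.4(a), the action of $i$ does not affect (C1), (C2) or (C4). It affects (C3) only through $U$, which does not depend on her bids and grows with $r'_i$. An offer for unit $l$ implies the same offer for unit $l-1$. So the prices form a price rule.

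Every regular unit has rank at most $K-h$. By Lemma 6.2, at most $K-h+\varepsilon K\le K$ units are sold. Now apply Lemma 3.2. ∎

**Theorem 6.3.** *If $\varepsilon=10(q/K)^{1/16}(\ln n)^{1/4}<1/13$, then on every profile the expected revenue of ICM is at least*
$$(1-13\varepsilon)Kp^*\ \ge\ (1-13\varepsilon)R^{VCG}.$$

The proof needs three lemmas. The first says that little credit accumulates along any path.

**Lemma 6.4.** *For every buyer and every grid price, (C4) fails with probability at most $\varepsilon$. This event is independent of her own key.*

*Proof.* Define
$$\Phi_t=\sum_{x>o_t}f_t(x),\qquad\sigma_t=\sum_{x=o_t+1}^{o_{t+1}}f_t(x).$$
Comparison with an integral gives $\Phi_0\le\frac{16}3q^{1/4}K^{3/4}/\varepsilon$. For $\Delta=o_{t+1}-o_t>0$, we have
$$\sum_{a=1}^{\Delta}g(a,\Delta)\le\frac{4\Delta}3\int_0^1\Big(1+\frac1y\Big)^{1/4}dy\le\frac{4\Delta}3\int_0^1y^{-1/4}\Big(1+\frac y4\Big)dy=\frac{124}{63}\Delta.$$
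Since $f_t$ is non-increasing, it follows that
$$\Phi_{t+1}\le\Phi_t-\sigma_t+\frac{61}{63}\Delta f_t(o_{t+1})\le\Phi_t-\frac2{63}\sigma_t.$$
If $\Delta=0$, then $\sigma_t=0$ and $\Phi_{t+1}=\Phi_t$. Therefore $\sum_{t<m}\sigma_t\le\frac{63}2\Phi_0\le Q/4$.

We have $d_p(\{u_t\})\le\min\{q,\ o_{t+1}-o_t\}$. Summing the credits over $l$ gives $\mathbb E\lambda_t\le2\sigma_t$. The loads are independent and lie in $[0,q]$, so their sum has mean at most $Q/2$ and variance at most $qQ/2$. By Chebyshev's inequality it exceeds $Q$ with probability at most $2q/Q\le\varepsilon$. The loads do not involve the key of $u_m$. ∎

The second lemma says that almost all of the demand nevertheless has enough credit. Fix $p$ with $W=d_p(V)>0$, and write $w_i=d_p(\{i\})$. Call a buyer $i=u_m$ *covered at $p$* if
$$c_m(l,W-w_i)\ge\min\{1,K/W\}\quad\text{for all }l\le w_i.$$

**Lemma 6.5.** *The buyers who are not covered at $p$ have total demand at most $\frac43\varepsilon W$.*

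*Proof.* Put $W_u=d_p(D_u)$, with $D_s=V$ and $w_s=0$, and delete the nodes with $W_u=0$. Let $G_s=1$. For a child $j$ of $u$ in the critical tree, let $G_j=G_u\,g(W_j,W_u-W_j)$. For $i=u_m$ this gives $f_m(W)=f_0(W)G_i$.

We show by induction from the leaves that
$$F_u:=\sum_{i\in D_u}\frac{w_iG_u}{G_iW_i^{1/4}}\le\frac43W_u^{3/4}. \tag{3}$$
Splitting the sum over the children $j$ of $u$ gives
$$F_u=w_uW_u^{-1/4}+\sum_j\frac{F_j}{g(W_j,W_u-W_j)}.$$
If $W_j\le W_u/2$, the denominator is $\frac43(W_u/W_j)^{1/4}$, so child $j$ contributes at most $W_jW_u^{-1/4}$. At most one child has $W_j>W_u/2$. Let $y$ be its value of $W_j$, with $y=0$ if there is no such child. Then
$$F_u\le(W_u-y)W_u^{-1/4}+\frac43y^{3/4}\le\frac43W_u^{3/4},$$
where the last step uses concavity of $y^{3/4}$. This proves (3).

By (3) at $u=s$, the buyers with $G_iW_i^{1/4}<\varepsilon W^{1/4}$ have total demand at most $\frac43\varepsilon W$. For any other buyer and any $l\le w_i$,
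$$c_m(l,W-w_i)\ge f_m(W)\Big(1+\frac{W_i-w_i}q\Big)\ge f_0(W)\,G_i\Big(\frac{W_i}q\Big)^{1/4}\ge\min\Big\{1,\frac KW\Big\}.$$
The middle step uses $1+(W_i-w_i)/q\ge\max\{1,W_i/q\}$. ∎

If $p^*>0$, let $\hat p$ be $p^*$ rounded down to the grid.

**Lemma 6.6.** *If $p^*>0$ and $\hat p\ge\beta b$, the sale sells at least $(1-6\varepsilon)k$ units in expectation.*

*Proof.* For a grid price $p\ge\beta b$, call a buyer *good at $p$* if she is covered and (C4) holds. This is independent of her own key. By Lemmas 6.4 and 6.5, the expected demand at $p$ of buyers who are not good is at most $\frac73\varepsilon\,d_p(V)$.

A unit $(i,l)$ with bid at least $p$ is sold whenever $i$ is good at $p$ and
$$\xi_i\le\min\{1,K/d_p(V)\},\qquad A_i(p,V\setminus\{i\})+l\le k. \tag{4}$$
Indeed, in that case $U=V\setminus\{i\}$, all four conditions hold, and $\varphi_i\le p$.

Now let $p$ be the largest grid price with $W=d_p(V)>k$, so $p\ge\hat p$. Let $W^+=d_{(1+\varepsilon)p}(V)\le k$. The best $W^+$ units satisfy (4) at the price $(1+\varepsilon)p$. In expectation at most $\frac73\varepsilon k$ of them are unsold.

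The next $r=k-W^+$ units have rounded bid $p$ and satisfy the second part of (4) at $p$. Put $\theta=r/(W-W^+)\le k/W$. Such a unit can be unsold only if its key exceeds $\theta$, or if its key is at most $\theta$ and its owner is not good.

Let $X$ count the units with rounded bid $p$ and key at most $\theta$. It has mean $r$ and variance at most $qr$. These are the best-ranked units with that rounded bid, so the first case applies to $(r-X)^+$ units. The mean of this number is at most $\sqrt{qr}\le\varepsilon k$.

By independence, the second case applies in expectation to at most $\theta\cdot\frac73\varepsilon W\le\frac73\varepsilon k$ units. The three losses add up to less than $6\varepsilon k$. ∎

*Proof of Theorem 6.3.* If $p^*=0$, Lemma 3.2 suffices. If $\hat p<\beta b$, the same lemma gives revenue at least $b/n^3>n^2\hat p\ge Kp^*$.

Suppose that $\hat p\ge\beta b$. Every grid price $p<\hat p$ satisfies $A_i(p,V\setminus\{i\})\ge K+1-q>K-h$. So a unit sold for less than $\hat p$ is irregular. By Lemmas 3.2, 6.2 and 6.6, the expected revenue is at least
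$$(1-\varepsilon)\,\hat p\,\big((1-6\varepsilon)k-\varepsilon K\big)\ge\frac{(1-\varepsilon)(1-11\varepsilon)}{1+\varepsilon}Kp^*\ge(1-13\varepsilon)Kp^*.$$
Lemma 2.3 gives the comparison with $R^{VCG}$. ∎

## 7 Limits of Truthful Mechanisms

Both bounds use trees and *flat* buyers, whose $q$ marginal values all equal $v/q$. We call $v$ the buyer's *value* and $\mathbb E\pi_i/q$ her *share*. Payments and utilities are expectations over the coins of the mechanism.

We use Myerson's lemma [13] in the following form. Suppose a mechanism is truthful in expectation, and fix everything except one buyer's value. Then her share $y(v)$ is non-decreasing, and her utility is $u(v)=u(0)+\int_0^vy$.

**Theorem 7.1.** *Let $q=K$. Every $c$-competitive mechanism that is truthful in expectation has $c=O(1/\log n)$. This holds already on trees of depth two.*

*Proof.* Here the shares sum to at most $1$, and $R^{VCG}$ is the second highest value. Let $D=\lfloor\frac12\log_2n\rfloor$. Draw $r,e_1,\dots,e_{n-1}$ independently and uniformly from $\{0,\dots,D-1\}$, and put
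$$w_j=n^{2j}2^{e_j},\qquad v_j=2^rw_j.$$

In profile $j$, the seller has one neighbour, the *hub*, of value $v_j$. The hub has $j$ leaves, of values $w_1,\dots,w_j$. Thus $R^{VCG}=w_j$. Let $y_j$ and $a_j$ be the hub's share and payment, and let $a'_j$ be the payment of leaf $j$. By IR, the other leaves pay at most $w_j/n$ in total. Hence
$$c\le\frac{a_j}{w_j}+\frac{a'_j}{w_j}+\frac1n. \tag{5}$$

In profile $j$, the hub can produce profile $j-1$ by hiding one leaf and changing her bids. Also $a_{j-1}\le v_{j-1}\le v_j/n$. So IC gives
$$a_j/v_j\le y_j-y_{j-1}+1/n.$$
For $j=1$ this follows from IR, with $y_0=0$. Summing over $j$ gives $\sum_ja_j/w_j\le2^{r+1}\le\sqrt n$.

For leaf $j$, fix $e_1,\dots,e_{j-1}$ and the sum $r+e_j$. This fixes all other actions in profile $j$, while her value ranges over a progression with ratio $2$. By IR, her payment at the lowest value is at most that value times her share. By IC, each step up the progression raises her payment by at most the new value times the increase in her share.

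The initial share and the increases total at most $1$. So the ratios of payment to value sum to at most $2$ along the progression. There are fewer than $2D$ possible sums $r+e_j$, and each pair $(r,e_j)$ has probability $D^{-2}$. Hence $\mathbb E[a'_j/w_j]\le4/D$.

Averaging (5) over $j$ and over the random values gives
$$c\le\frac{\sqrt n}{n-1}+\frac4D+\frac1n.\qquad∎$$

So SPM is optimal up to a constant factor for unrestricted demands. The next theorem shows that the supply requirement of ICM is needed, apart from its exponent.

**Theorem 7.2.** *Every $c$-competitive mechanism that is truthful in expectation has*
$$c=O\Big(\big(K/(q\log^2n)\big)^{1/5}\Big).$$
*This holds already on trees.*

*Proof.* Let $\kappa=\lceil K/q\rceil$. The shares sum to at most $\kappa$. By (1),
$$R^{VCG}\ge (K/q)\,v_{(\kappa+1)}\ge\tfrac12\kappa\,v_{(\kappa+1)},$$
where $v_{(\kappa+1)}$ is the $(\kappa+1)$-th highest value.

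By permuting labels at random, we may assume that the mechanism ignores them. On trees with more than $n$ buyers, we define it to allocate and charge nothing. Let $L=\lfloor\frac13\ln n\rfloor$. We may assume that $c>0$, that $n$ is large, and that $\kappa\le L^2$. Set
$$R=\lceil14\sqrt\kappa\rceil,\quad T=RL,\quad\mu=1-\frac1R,\quad\gamma=\sqrt{\kappa/T},\quad Z=2T^34^L.$$
Then $\gamma<1/3$, $T\le15L^2$ and $1/4\le\mu^R\le1/e$.

**Two random trees.** The tree $\mathcal G$ consists of paths, called *segments*, arranged in generations $0,\dots,T-1$. One segment of generation $0$ is attached to the seller. Each segment independently draws a uniform position $I\in\{1,\dots,Z\}$ and one of two forms.

- With probability $1-\mu/2$ it is *terminal*. It has $I$ buyers, and the last one is *active*.
- With probability $\mu/2$ it is *full*. It has $Z$ buyers, and the $I$-th is active with probability $\gamma$. Except in the last generation, two new segments are attached to its last buyer.

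An active buyer in generation $t$ has value $\mu^{-t}X$, where $X$ is an independent exponential variable of mean $1$. All other buyers have value $0$. The number $N_t$ of segments in generation $t$ has mean $\mu^t$.

The tree $\mathcal S$ is generated in the same way, except that one line of descent through all generations, the *spine*, is forced to be full. Condition on the spine segment of generation $t$ having an active buyer. Let $y_t$ be her expected share, and let $y_t^-$ be her expected share if she invites none of her children.

**The spine limits what can be given to leaves.** Fix everything except this buyer's variable $X$, and suppose $\mathcal S$ has at most $n$ buyers. For an exponential value, Myerson's lemma says that her expected utility is $u(0)$ plus $\mu^{-t}$ times her expected share. Apply this with and without her invitations. By IC and IR, hiding her children raises her expected share by at most $\mu^tu(0)\le u(0)$. Here $u(0)$ is her utility at value $0$ when she invites everyone.

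The profile in which her value is $0$ is the same for all $Z$ choices of her position. In that profile the revenue and all utilities are non-negative, so the utilities sum to at most the sum of all values. The expected number of segments in $\mathcal S$ is at most $T(1+R)\le2T^2$, and each has expected value at most $4^L$. Thus $u(0)$ contributes at most $2T^24^L/Z=1/T$ on average.

The probability that $\mathcal S$ has more than $n$ buyers is at most $2T^2Z/n\le1/T$. Therefore $y_t^-\le y_t+2/T$. Feasibility on $\mathcal S$ gives $\gamma\sum_ty_t\le\kappa$, so
$$\sum_ty_t^-\le\kappa/\gamma+2\le2\gamma T. \tag{6}$$

**The revenue on $\mathcal G$ is small.** Each of the $2^t$ potential segments of generation $t$ exists and is terminal with probability $(\mu/2)^t(1-\mu/2)$. Conditional on this event, $\mathcal G$ is distributed as the truncated tree that defines $y_t^-$. Hence the active buyers in terminal segments of generation $t$ have expected total share at most $\mu^ty_t^-$.

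For a share $y\in[0,1]$, we have
$$yX\le y\ln(1/\gamma)+\big(X-\ln(1/\gamma)\big)^+,$$
and the last term has mean $\gamma$. Active buyers in full segments have expected total value at most $\gamma$ per generation. By IR, revenue is at most welfare. With (6), the expected revenue on $\mathcal G$ is therefore at most
$$\ln(1/\gamma)\sum_ty_t^-+2\gamma T\le4\gamma T\ln(1/\gamma). \tag{7}$$

**The benchmark on $\mathcal G$ is large.** For $1\le\ell<L$, put $t=\ell R$. Let $Y_\ell$ count the terminal segments in generations $t,\dots,t+R-1$ whose active buyer has $X\ge1$. Then $\mathbb EY_\ell\ge R\mu^t/24$.

The recursion $\mathbb EN_{j+1}^2\le\mu^2\,\mathbb EN_j^2+2\mu^{j+1}$ gives $\mathbb EN_j^2\le2R\mu^j$ by induction. Hence $\mathbb EY_\ell^2\le2R^3\mu^t$.

The survival probabilities $\rho_j=\Pr(N_j>0)$ satisfy $\rho_{j+1}=\mu\rho_j(1-\rho_j/2)$. It follows that
$$\mu^{j+1}/\rho_{j+1}\ge\mu^j/\rho_j+\mu^j/2.$$
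Since $t\ge R$, this gives $\rho_t\le4\mu^t/R$. Consequently
$$\mathbb E\big[Y_\ell\mathbf 1_{Y_\ell>\kappa}\big]\ge\mathbb EY_\ell-\kappa\rho_t\ge R\mu^t/48.$$
By the Cauchy–Schwarz inequality, $\Pr(Y_\ell>\kappa)\ge\mu^t/(4608R)$.

Now let
$$B=\frac12\sum_{\ell=1}^{L-1}\mu^{-\ell R}\,\mathbf 1_{Y_\ell>\kappa}.$$
Since $\mu^{-R}>2$, we have $B\le v_{(\kappa+1)}$ and $B\le4^L$. Also $\mathbb EB=\Omega(L/R)$. Trees with more than $n$ buyers have probability at most $RZ/n$. They contribute at most $4^LRZ/n=o(1/R)$ to $\mathbb EB$, because $16^L\le n^{0.93}$.

A $c$-competitive mechanism therefore earns $\Omega(c\kappa L/R)=\Omega(cT)$ on $\mathcal G$. Comparison with (7) gives
$$c=O\big(\gamma\ln(1/\gamma)\big)=O(\gamma^{4/5}).$$
Finally, $\gamma\le(\kappa/L^2)^{1/4}$ and $\kappa\le2K/q$. ∎

## 8 Conclusions

A seller who relies on invitations can be compared with one who knows every buyer. With unrestricted demands, she loses a factor of order $\log n$ in the worst case. With at most $q$ items per buyer, her relative loss in expected revenue vanishes once $K/q$ grows faster than $\log^4n$, on every network. If $K/q$ grows more slowly than $\log^2n$, no constant fraction can be guaranteed.

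The exact threshold between these two rates remains open, as does a version of ICM with practical constants. We do not know whether the guarantees can be obtained deterministically, or with no deficit in any run. We have also assumed identical items and excluded collusion and false identities. Removing these assumptions while keeping the whole-network benchmark is a natural next step.
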